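\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{How Far Eigenvalue Based Detectors Can Uniformly Improve on Roy's Test with as Many Noise-Only Samples as Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the detection of a rank-one complex Gaussian signal in Gaussian noise of unknown covariance, using $m$ sensors, $p\ge m$ test samples and $n=m$ noise-only samples. In this setting the receiver operating characteristic (ROC) of Roy's largest root test is known in closed form. We ask how much detection probability another function of the generalized eigenvalues can gain, at the same fixed false alarm probability, if it may not lose at any signal-to-noise ratio (SNR). We construct a randomized detector that is strictly better than Roy's test at every positive SNR, for all $p\ge m\ge2$, and we prove a converse. The two bounds match when $m\le p\le m^4$ and $m$ is large. For fixed $m/p$, the largest possible gain is of exact order $m^{\sqrt2-3/2}(\ln m)^{1-3\sqrt2/4}$. In the same range of $p$ we determine, up to constant factors, the trade-off between the gain and a permitted loss. In particular, a fixed gain at any one SNR multiplies the high SNR miss probability by at least $\exp(p\,m^{-1/2-o(1)})$.
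\end{abstract}

\section{Introduction}

A receiver that does not know its noise covariance can estimate it from noise-only samples and use the estimate to whiten the test samples. The usual test statistic is then the largest generalized eigenvalue, or Roy's largest root \cite{NS}. Among the classical multivariate tests, it is the one recommended for rank-one signals \cite{JN}.

Chamain, Dharmawansa, Atapattu and Tellambura \cite{CDAT,CDAT2} found the exact distribution of this statistic for complex data. Later work treats deficient test samples \cite{Def} and non-central models \cite{DAES}. When the number $n$ of noise-only samples equals the dimension $m$, the ROC in \cite{CDAT} is elementary, and it is optimized there over the dimensions, with the detector held fixed. The formula shows that Roy's test needs an SNR of order $m$. Tests that use all the eigenvalues can have power at a bounded SNR, as Johnstone and Onatski \cite{JO} showed for real data. It is therefore natural to look for a detector that is much better than Roy's test at some SNR and worse at none.

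Two lines of work bear on this question. The power enhancement principle \cite{FLY,KP} adds a second test of vanishing size to a given test; see \cite{HPT} for a recent use in covariance testing. It preserves the false alarm probability only in the limit. The theory of admissibility makes exact comparisons. It shows that Roy's test is admissible in the multivariate analysis of variance \cite{AT}, and that several invariant tests in related problems are not \cite{Marden81,Marden83}. Those theorems decide whether an improvement exists, but do not give its size. To our knowledge, the size of the best uniform improvement of Roy's test has not been determined before.

We determine its order for $n=m$, among all detectors that are functions of the generalized eigenvalues. Fix the false alarm probability, and let $p$ be the number of test samples. Allow the miss probability to be at most $e^{\tau}$ times that of Roy's test at every SNR, so that $\tau=0$ means no loss at all. For $m\le p\le m^4$ and large $m$, we show that the largest gain in detection probability is, up to constant factors,
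\begin{equation*}
Q\left(Q^{-1}\left(\frac{\tau+\ln m}{p}\right)-\sqrt{\ln m}\right),
\end{equation*}
provided that $(\tau+\ln m)/p\le1/2$. Here $Q$ is the standard Gaussian tail function. For $\tau=0$ and fixed $m/p$, the gain tends to zero with the exponent $3/2-\sqrt2\approx0.086$.

The two parts of the formula have separate origins. The constraint at high SNR allows a false alarm probability of order only $(\tau+\ln m)/p$ to be moved out of Roy's rejection region. This amount is best spent, up to constants, on a statistic of the smaller eigenvalues which behaves like a unit Gaussian variable shifted by $\sqrt{\ln m}$. The use of distant alternatives to constrain a competing test goes back to Stein \cite{Stein}. We take the use of the FKG inequality for eigenvalue tests from Perlman and Olkin \cite{PO}.

We write $(\cdot)^\dagger$ for the Hermitian transpose, $(c)_k=c(c+1)\cdots(c+k-1)$, and $\nu[f]$ for the integral of $f$ against a measure $\nu$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. Throughout,
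\begin{equation*}
M=mp,\qquad N=m+p,\qquad V=\ln m .
\end{equation*}

\section{Problem Formulation}

Let $p\ge m=n\ge2$. Each test sample has the form $\sqrt\rho\,\mathbf h s+\mathbf n$, where $s\sim\mathcal{CN}(0,1)$ and $\mathbf n\sim\mathcal{CN}_m(\mathbf 0,\boldsymbol\Sigma)$ are independent. Both $\mathbf h$ and $\boldsymbol\Sigma$ are unknown. The test samples and the noise-only samples give independent complex Wishart matrices
\begin{equation*}
\mathbf W_1\sim\mathcal{CW}_m(p,\boldsymbol\Sigma+\rho\mathbf h\mathbf h^\dagger),\qquad \mathbf W_2\sim\mathcal{CW}_m(m,\boldsymbol\Sigma).
\end{equation*}
Let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $\mathbf W_1\mathbf W_2^{-1}$, and put $x_j=\lambda_j/(1+\lambda_j)$. The law of $x=(x_1,\dots,x_m)$ depends on the unknowns only through the SNR $\gamma=\rho\,\mathbf h^\dagger\boldsymbol\Sigma^{-1}\mathbf h$. We denote expectation under this law by $\E_\gamma$, and we test $\mathcal H_0:\gamma=0$ against $\mathcal H_1:\gamma>0$.

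An \emph{eigenvalue based detector} is a measurable function $\psi(x)\in[0,1]$, the probability of deciding $\mathcal H_0$. Its false alarm probability is $1-\E_0\psi$, and its miss probability is $\E_\gamma\psi$. Fix $P_F\in(0,1)$ and set
\begin{equation*}
a=-\ln(1-P_F),\qquad r_0=e^{-a/M}.
\end{equation*}
By \cite[Cor.~2]{CDAT}, the largest root $r=x_m$ has the cumulative distribution function (c.d.f.)
\begin{equation}\label{cdf}
F_\gamma(t)=\frac{t^M}{(1+\gamma(1-t))^p},\qquad 0\le t\le1 .
\end{equation}
Thus Roy's test decides $\mathcal H_0$ when $r\le r_0$, and its miss probability is $F_\gamma(r_0)$.

For $\tau\ge0$, let $\mathcal C_\tau$ be the set of eigenvalue based detectors that satisfy
\begin{equation*}
1-\E_0\psi\le P_F\qquad\text{and}\qquad \E_\gamma\psi\le e^\tau F_\gamma(r_0)\quad\text{for all }\gamma>0 .
\end{equation*}
Our aim is to evaluate the largest gain in detection probability within this set,
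\begin{equation*}
\cG_\tau=\sup_{\psi\in\mathcal C_\tau}\ \sup_{\gamma>0}\ \{F_\gamma(r_0)-\E_\gamma\psi\}.
\end{equation*}

\section{Distribution of the Normalized Eigenvalues}

We first describe the information that Roy's test discards.

\subsection{Preliminaries}

\begin{defn}
The complete symmetric polynomials $h_k$ are given by $\sum_{k\ge0}h_k(y)z^k=\prod_j(1-zy_j)^{-1}$.
\end{defn}

\begin{defn}
For positive integers $\ell,c$ and real $d>0$, the Jacobi unitary ensemble $J_\ell(c,d)$ is the law on $0<y_1<\dots<y_\ell<1$ with density proportional to $\prod_{i<j}(y_j-y_i)^2\prod_jy_j^{c-1}(1-y_j)^{d-1}$.
\end{defn}

Under $J_\ell(c,d)$, Selberg's integral and its extension by Hua and Kadell \cite{Kadell,FW} give
\begin{align}
\E\prod_{j=1}^\ell(1-y_j)^s&=\prod_{i=1}^{\ell}\prod_{j=1}^{c+\ell-1}\frac{d+i+j-2}{d+i+j-2+s},\qquad s>-d,\label{selberg}\\
\E\,h_k(y)&=\frac{(\ell)_k\,(c+\ell-1)_k}{k!\,(c+d+2\ell-2)_k}.\label{kadell}
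\end{align}

We also use the FKG inequality \cite{KR}. If a density $f$ on $(0,1)^\ell$ satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$, then any two bounded, coordinatewise nondecreasing functions are nonnegatively correlated under $f$. The density of $J_\ell(c,d)$, extended by zero, satisfies this condition, because each factor $\max(y_j-y_i,0)^2$ is a log-concave function of $y_j-y_i$.

Under $\mathcal H_0$ we have $x\sim J_m(p-m+1,1)$. Put $\theta=\gamma/(1+\gamma)$ and $\mathcal K=(m-1)!\,p!/(N-1)!$. By \cite[Cor.~1]{CDAT}, which is proved in \cite[Cor.~3 and eq.~(16)]{CDAT2}, the likelihood ratio of $x$ is
\begin{equation}\label{lr}
L_\gamma(x)=\frac{\mathcal K(1-\theta)^p}{\theta^{m-1}}\sum_{i=1}^m\frac{(1-\theta x_i)^{-p-1}}{\prod_{j\ne i}(x_i-x_j)}
=(1-\theta)^p\sum_{k\ge0}\frac{(N)_k}{(m)_k}\,\theta^kh_k(x).
\end{equation}
The second form holds because the first sum is a divided difference, and the divided difference of $t^{k+m-1}$ at $x_1,\dots,x_m$ is $h_k(x)$.

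\subsection{Finite Dimensional Analysis}

Define the normalized eigenvalues $y=(y_1,\dots,y_{m-1})$ and the statistic $\xi$ by
\begin{equation*}
y_j=\frac{x_j}{x_m},\qquad \xi=-\sum_{j=1}^{m-1}\ln(1-y_j)\ \ge0 .
\end{equation*}
Let $\nu_0=J_{m-1}(p-m+1,3)$. Let $\nu_k$ be the law with density $H_k^{-1}\sum_{i=0}^kh_i(y)$ relative to $\nu_0$, where $H_k$ is the normalizing constant. The following theorem represents the alternative as a negative binomial mixture, as is classically done for the multiple correlation coefficient \cite[Sec.~5.2]{Muirhead}.

\begin{thm}\label{rep}
At SNR $\gamma$, the law of $(r,y)$ is a mixture with weights
\begin{equation*}
\pi_\gamma(k)=\frac{(p)_k}{k!}(1-\theta)^p\theta^k,\qquad k\ge0 .
\end{equation*}
In component $k$, $r$ has c.d.f.\ $t^{M+k}$ and is independent of $y\sim\nu_k$. Under $\nu_k$, the statistic $\xi$ is distributed as $\xi_0+\zeta_k$, where
\begin{equation*}
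\xi_0=\sum_{i=1}^{m-1}\sum_{j=1}^{p-1}\frac{\mathcal E_{ij}}{i+j+1},\qquad \zeta_k=\sum_{j=0}^{I_k-1}\frac{\mathcal E_j}{N+j}.
\end{equation*}
Here the $\mathcal E$'s are unit exponential variables, $\Pr(I_k\le i)=H_i/H_k$ for $0\le i\le k$, and all these variables are independent. Moreover,
\begin{equation}\label{dk}
d_k:=\Pr(I_k=k)=\frac{(m-1)(p-1)}{(m+k-1)(p+k-1)}\cdot\frac{M}{M+k}.
\end{equation}
\end{thm}

\begin{IEEEproof}
By (\ref{kadell}), $\E_0h_k(x)=(m)_k(p)_k/(k!\,(N)_k)$. Hence (\ref{lr}) reads $L_\gamma=\sum_k\pi_\gamma(k)h_k(x)/\E_0h_k(x)$. The substitution $x=r\cdot(y,1)$ has Jacobian $r^{m-1}$, and it turns the null density into $Mr^{M-1}$ times the density of $\nu_0$. Since $h_k(x)=r^k\sum_{i\le k}h_i(y)$, the description of the components follows. Taking null expectations in the last identity gives
\begin{equation}\label{Hk}
H_k=\frac{M+k}{M}\cdot\frac{(m)_k(p)_k}{k!\,(N)_k}.
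\end{equation}

Put $\varphi(s)=\nu_0[e^{-s\xi}]$. By (\ref{selberg}), $\varphi(s)=\E e^{-s\xi_0}$. Weighting $\nu_0$ by $e^{-s\xi}$ and normalizing gives $J_{m-1}(p-m+1,3+s)$. So, for $s\ge0$ and with $H_{-1}=0$, (\ref{kadell}) yields
\begin{equation}\label{mellin}
\nu_0[e^{-s\xi}h_i]=\varphi(s)\frac{(m-1)_i(p-1)_i}{i!\,(N+s)_i}=\varphi(s)\,(H_i-H_{i-1})\frac{(N)_i}{(N+s)_i}.
\end{equation}
Summing over $i\le k$ and dividing by $H_k$ gives the Laplace transform of $\xi_0+\zeta_k$. Dividing (\ref{mellin}) at $s=0$, $i=k$ by (\ref{Hk}) gives (\ref{dk}).
\end{IEEEproof}

Thus the signal adds an independent nonnegative term to $\xi$. We need two lower bounds on this term.

\begin{lem}\label{shift}
For all $k\ge0$ and $0\le s\le1$,
\begin{equation}\label{lap}
\E e^{-s\zeta_k}\le\exp\{-sV\min(k/M,1)/192\}.
\end{equation}
For $k\ge M$, we also have $\Pr(\zeta_k\ge V-3)\ge1/75$.
\end{lem}

\begin{IEEEproof}
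The variables $I_k$, and hence $\zeta_k$, increase stochastically with $k$. So it suffices to consider $k\le M$. For $1\le k\le M$ we have $(m-1)(p-1)\ge M/4$ and $(m+k)(p+k)=M+Nk+k^2\le3Mk$. Therefore (\ref{dk}) gives $d_k\ge1/(24k)$.

Put $u_k=\E e^{-s\zeta_k}$ and $g_k=\prod_{j=0}^{k-1}(1+s/(N+j))^{-1}$. Then $u_0=g_0=1$ and $u_k=(1-d_k)u_{k-1}+d_kg_k$. We show by induction that $u_k\le g_k^{1/96}$. Let $z=ks/(N+k-1)\le1$. Then $g_{k-1}/g_k=1+z/k$ and $g_k^{95/96}\le g_k^{1/2}\le(1+z)^{-1/2}\le1-z/4$. Hence
\begin{equation*}
\frac{u_k}{g_k^{1/96}}\le(1-d_k)\Big(1+\frac{z}{96k}\Big)+d_k\Big(1-\frac z4\Big)\le1+\frac{z}{96k}-\frac{d_kz}{4}\le1 .
\end{equation*}
Next, $1+s/q\ge(1+1/q)^s$ gives $g_k\le(1+k/N)^{-s}$. Concavity and $M/N\ge m/2$ give $\ln(1+k/N)\ge(k/M)\ln(1+m/2)\ge kV/(2M)$. This proves (\ref{lap}).

Finally, $\Pr(I_M\le M/2)=\prod_{M/2<k\le M}(1-d_k)\le e^{-1/48}\le48/49$. Given any value of $I_M$ above $M/2$, the variable $\zeta_M$ has mean at least $\ln(1+M/(2N))\ge V-2$ and variance at most $1/(N-1)\le1/3$. By Chebyshev's inequality, it is then at least $V-3$ with probability at least $2/3$.
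\end{IEEEproof}

Let $\nu_\infty=J_{m-1}(p-m+1,2)$. Its density relative to $\nu_0$ is proportional to $e^\xi$. Define
\begin{equation*}
\cB(b)=\sup\{\nu_\infty[f]:\ 0\le f\le1,\ \nu_0[f]\le b\},\qquad b\ge0 .
\end{equation*}
This function is concave and nondecreasing, with $\cB(0)=0$. For $0<b<1$, define $w_b$ by $\nu_0(\xi>w_b)=b$. The Neyman--Pearson lemma gives $\cB(b)=\nu_\infty(\xi>w_b)$. The next lemma shows that $\cB$ bounds the ROC of every test based on $y$, in every component.

\begin{lem}\label{fkg}
For every $k\ge0$ and every measurable $f(y)\in[0,1]$, we have $\nu_k[f]\le\cB(\nu_0[f])$.
\end{lem}

\begin{IEEEproof}
The case $k=0$ holds because $\cB(b)\ge b$ on $[0,1]$. For $k\ge1$, the Neyman--Pearson lemma allows us to assume that $f$ is the indicator of $\{\sum_{i\le k}h_i(y)>c\}$ for some $c$. This function is nondecreasing in $y$. The density $g=d\nu_k/d\nu_\infty$ is proportional to $\prod_j(1-y_j)\sum_{i\le k}h_i(y)$. That expression is the probability that a sum of independent geometric variables, with mass functions $(1-y_j)y_j^{\,i}$, is at most $k$. So $g$ is bounded and nonincreasing in $y$. The FKG inequality now gives $\nu_k[f]=\nu_\infty[fg]\le\nu_\infty[f]\le\cB(\nu_0[f])$.
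\end{IEEEproof}

\subsection{High Dimensional Analysis}

Let
\begin{equation*}
\cR(b)=Q\big(Q^{-1}(b)-\sqrt V\big)
\end{equation*}
be the ROC for a shift of a unit Gaussian variable by $\sqrt V$. It is concave and increasing, with $\cR(0)=0$. Consequently $b\asymp b'$ implies $\cR(b)\asymp\cR(b')$, and the same is true of $\cB$.

\begin{lem}\label{tail}
Let $m$ exceed a suitable absolute constant, and let $p\ge m$ and $m^{-4.1}\le b<1$. Then $\cB(b)\asymp\cR(b)$, and $\nu_k(\xi>w_b)\ge c\,\cR(b)$ for all $k\ge M$. The implied constants and $c>0$ are absolute.
\end{lem}

\begin{IEEEproof}
We use exponential tilting, as in \cite{BR}. Let $\mu=\E\xi_0$ and $\Lambda(s)=\ln\E e^{s(\xi_0-\mu)}$. Uniformly for $0\le s\le2.9$,
\begin{equation*}
\Lambda''(s)=\sum_{i,j}\frac1{(i+j+1-s)^2}=\sum_{i=1}^{m-1}\Big(\frac1i-\frac1{i+p}+O(i^{-2})\Big)=V+O(1),
\end{equation*}
and $\sum_{i,j}(i+j+1-s)^{-3}=O(1)$. Hence $\Lambda'(s)=sV+O(1)$ and $\Lambda(s)=s^2V/2+O(1)$.

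Let $\nu^{(s)}$ have density proportional to $e^{s\xi}$ relative to $\nu_0$, so that $\nu^{(0)}=\nu_0$ and $\nu^{(1)}=\nu_\infty$. For $t\in\{0,1\}$ and $t\le s\le2.9$, put $U=\xi-\mu-sV$. Then
\begin{equation*}
\nu^{(t)}(U>0)=e^{\Lambda(s)-\Lambda(t)-(s-t)sV}\ \nu^{(s)}\big[e^{-(s-t)U}1_{\{U>0\}}\big].
\end{equation*}
The exponent in the first factor is $-(s-t)^2V/2+O(1)$. Under $\nu^{(s)}$, $\xi$ is distributed as a sum of independent exponential variables with rates $i+j+1-s$. By the Berry--Esseen theorem, the c.d.f.\ of $U$ is within $O(V^{-3/2})$ of a Gaussian c.d.f.\ with mean $O(1)$ and variance $V+O(1)$. The integrand in the second factor has total variation at most $2$ as a function of $U$. So that factor differs from the corresponding Gaussian expectation by $O(V^{-3/2})$. The Gaussian density is $O(V^{-1/2})$ everywhere and is of order $V^{-1/2}$ on $[0,\sqrt V]$. The Gaussian expectation is therefore of order $1/(1+(s-t)\sqrt V)$, which dominates the error. Since $Q(z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$, we obtain
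\begin{equation}\label{ld}
\nu^{(t)}(\xi>\mu+sV)\asymp Q\big((s-t)\sqrt V\big).
\end{equation}
For $s<t$, both sides are of order one by monotonicity. So (\ref{ld}) holds for all $s\le2.9$.

Now write $w_b=\mu+sV$. Since $2.9^2/2>4.1$, (\ref{ld}) shows that $s<2.9$ for large $m$. Thus $b\asymp Q(s\sqrt V)$, and
\begin{equation*}
\cB(b)\asymp Q\big((s-1)\sqrt V\big)=\cR\big(Q(s\sqrt V)\big)\asymp\cR(b).
\end{equation*}
For $k\ge M$, Theorem~\ref{rep}, Lemma~\ref{shift} and (\ref{ld}) give
\begin{equation*}
75\,\nu_k(\xi>w_b)\ge\nu_0(\xi>w_b-V+3)\asymp Q\big((s-1)\sqrt V+3/\sqrt V\big).
\end{equation*}
The term $3/\sqrt V$ changes the right side by a bounded factor, because $|(\ln Q)'(z)|\le1+\max(z,0)$.
\end{IEEEproof}

\section{Improving the ROC of Roy's Test}

\subsection{A Converse}

Our upper bound holds in every dimension. It uses the constraint on the miss probability only as $\gamma\to\infty$.

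\begin{thm}\label{conv}
Let $p\ge m=n\ge2$, and let $\psi$ be an eigenvalue based detector with false alarm probability at most $P_F$. Then $\E_\gamma\psi/F_\gamma(r_0)$ has a limit in $[0,\infty]$ as $\gamma\to\infty$. If this limit is at most $e^\tau$ for some $\tau\ge0$, then for every $\gamma>0$
\begin{equation*}
F_\gamma(r_0)-\E_\gamma\psi\le\cB\left(\max(1,1/a)\,\frac{1+a(\tau+2\ln p)}{p}\right).
\end{equation*}
\end{thm}

\begin{IEEEproof}
We first show that, under $\mathcal H_0$, $\psi$ rarely accepts where Roy's test rejects. By (\ref{lr}), $(1+\gamma)^pL_\gamma$ increases to a limit $L_\infty$, which is $\mathcal K$ times the divided difference of $(1-t)^{-p-1}$ at $x_1,\dots,x_m$. The divided difference of $(z-t)^{-1}$ is $\prod_j(z-x_j)^{-1}$. Differentiating $p$ times at $z=1$ gives
\begin{equation}\label{Linf}
L_\infty(x)=\frac{\mathcal K\,h_p\big((1-x_1)^{-1},\dots,(1-x_m)^{-1}\big)}{\prod_j(1-x_j)}\ge\frac{\mathcal K}{(1-r)^p\prod_j(1-x_j)}.
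\end{equation}
Put $\delta=1-r_0$. By (\ref{cdf}), $(1+\gamma)^pF_\gamma(r_0)\to r_0^M\delta^{-p}$. By monotone convergence, the limit in the theorem exists, and the hypothesis gives $\E_0[\psi L_\infty]\le e^\tau\delta^{-p}$.

Let $u=\tau+2\ln p$ and $r_1=1-\delta e^{-u/p}$. By (\ref{selberg}), $\E_0\prod_j(1-x_j)=m!\,p!/N!\le\mathcal K$. So (\ref{Linf}) gives $\E_0[L_\infty^{-1}1_{\{r>r_1\}}]\le\delta^pe^{-u}$. The Cauchy--Schwarz inequality yields
\begin{equation*}
\E_0[\psi1_{\{r>r_1\}}]\le\Big(\E_0[\psi L_\infty]\;\E_0[L_\infty^{-1}1_{\{r>r_1\}}]\Big)^{1/2}\le\frac1p .
\end{equation*}
The null probability of $\{r_0<r\le r_1\}$ is at most $M(r_1-r_0)\le M\delta u/p\le au/p$. Now put $f=(1-\psi)1_{\{r\le r_0\}}$. Since $\E_0\psi\ge F_0(r_0)$, we obtain
\begin{equation}\label{budget}
\E_0f\le\E_0[\psi1_{\{r>r_0\}}]\le\frac{1+au}{p}.
\end{equation}

The gain $F_\gamma(r_0)-\E_\gamma\psi$ is at most $\E_\gamma f$. Let $\bar f(r)=\nu_0[f(r,\cdot)]$. By Theorem~\ref{rep}, the conditional law of $y$ given $r$ is a mixture of the $\nu_k$. Lemma~\ref{fkg} and Jensen's inequality give
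\begin{equation*}
\E_\gamma f\le\E_\gamma\cB(\bar f(r))\le\cB\big(\E_\gamma\bar f(r)\big).
\end{equation*}
By (\ref{cdf}), the likelihood ratio of $r$ is
\begin{equation}\label{lrr}
\frac{F_\gamma'(t)}{F_0'(t)}=\frac{1}{(1+\gamma(1-t))^{p}}\left(1+\frac{\gamma t}{m(1+\gamma(1-t))}\right).
\end{equation}
For $t\le r_0$, this is at most $(1+\gamma r_0/m)/(1+p\gamma\delta)\le\max(1,r_0/(M\delta))\le\max(1,1/a)$. As $\bar f$ vanishes above $r_0$, it follows that $\E_\gamma\bar f(r)\le\max(1,1/a)\,\E_0f$. Together with (\ref{budget}), this proves the theorem.
\end{IEEEproof}

\subsection{A Detector That Is Better at Every SNR}

For a small $\epsilon>0$, set $\sigma=\epsilon/p$ and $B=\sigma V/600$. Recall that $\varphi(s)=\E e^{-s\xi_0}$, which is an explicit product by (\ref{selberg}). Let $\psi^\star$ be the detector that tosses a fair coin and applies one of the following two rules:
\begin{align}
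&\text{decide $\mathcal H_0$ if and only if}\quad r^Me^{\sigma\xi}\le(1-P_F)(1+B)/\varphi(\sigma);\label{ruleA}\\
&\text{decide $\mathcal H_0$ if and only if}\quad r\le r_0\ \text{ and }\ \xi\le w_B .\label{ruleB}
\end{align}
The first rule saves false alarm probability by letting the threshold for $r$ depend on $\xi$. The second spends the saving on the upper tail of $\xi$.

\begin{thm}\label{ach}
There is an $\epsilon_0\in(0,\min(1,a/6))$, depending only on $P_F$, such that the following holds for all $0<\epsilon\le\epsilon_0$ and $p\ge m=n\ge2$. The detector $\psi^\star$ has false alarm probability exactly $P_F$, and for every $\gamma>0$
\begin{equation}\label{gain}
F_\gamma(r_0)-\E_\gamma\psi^\star>\frac12\sum_{k\ge0}\pi_\gamma(k)\,r_0^{M+k}\,\{\nu_k(\xi>w_B)-B\}\ \ge0 .
\end{equation}
\end{thm}

\begin{IEEEproof}
In the sum defining $\xi_0$, each rate $l$ occurs fewer than $l$ times, so $\E\xi_0\le N\le2p$. Also $\operatorname{Var}\xi_0\le\sum_{i=1}^{m-1}(i+1)^{-1}\le V$. Jensen's inequality and $B\le\epsilon$ give
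\begin{equation}\label{small}
(1+B)/\varphi(\sigma)\le e^{3\epsilon}\le e^{a/2}.
\end{equation}
In particular, the threshold that (\ref{ruleA}) imposes on $r^M$ is always less than one.

Fix $k$, and write $t=k/M$ and $s=\sigma(1+t)$. In component $k$ of Theorem~\ref{rep}, rule (\ref{ruleA}) decides $\mathcal H_0$ with probability $r_0^{M+k}(1+B)A_k$, where
\begin{equation*}
A_k=(1+B)^t\,\frac{\varphi(s)}{\varphi(\sigma)^{1+t}}\;\E e^{-s\zeta_k}.
\end{equation*}
Rule (\ref{ruleB}) does so with probability $r_0^{M+k}\{1-\nu_k(\xi>w_B)\}$. Since $A_0=1$, the average of the two at $k=0$ is $r_0^M=1-P_F$. The second inequality in (\ref{gain}) holds because $\zeta_k\ge0$.

Next, $\pi_\gamma(k)r_0^{M+k}=F_\gamma(r_0)\Pr(K=k)$, where $K$ is negative binomial:
\begin{equation*}
\Pr(K=k)=\frac{(p)_k}{k!}(1-q)^pq^k,\qquad q=\theta r_0\in(0,r_0).
\end{equation*}
The first inequality in (\ref{gain}) is thus equivalent to $\E A_K<1$, that is, to $\E[A_K\mid K\ge1]<1$. Define the real number $k_*$ by $\sigma(1+k_*/M)=1/300$.

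Suppose first that $1\le k\le k_*$, so that $s\le1/300$. On $[0,\infty)$ we have $(\ln\varphi)''\le\operatorname{Var}\xi_0\le V$. So the function $v\mapsto\ln\varphi(v)-Vv^2/2$ is concave and vanishes at zero, which gives
\begin{equation*}
\ln\varphi(s)-(1+t)\ln\varphi(\sigma)\le\tfrac12V\sigma^2t(1+t)=\tfrac12\,s\,\sigma tV .
\end{equation*}
Since $s\min(t,1)\ge\sigma t$, (\ref{lap}) now yields
\begin{equation*}
\ln A_k\le\sigma tV\Big(\frac1{600}+\frac1{600}-\frac1{192}\Big)\le-Bt\le-\frac BM .
\end{equation*}

Suppose next that $k>k_*$. Then $\varphi(s)\le\varphi(\sigma)$ and (\ref{small}) give $A_k\le r_0^{-k/2}\le r_0^{k_*/4}z^k$, where $z=r_0^{-3/4}$. The law of $K$ given $K\ge1$ is stochastically smaller than the size-biased law of $K$. The latter is the law of one plus a negative binomial variable with parameters $p+1$ and $q$. Hence
\begin{equation*}
\E[z^K\mid K\ge1]\le z\Big(\frac{1-q}{1-qz}\Big)^{p+1}\le z\Big(\frac{1-r_0}{1-r_0^{1/4}}\Big)^{p+1}\le e^a4^{p+1}.
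\end{equation*}

We combine the two cases, using $1-e^{-B/M}\ge B/(2M)$ and $M\le p^2$, to obtain
\begin{equation*}
\E[A_K\mid K\ge1]\le1-\frac{\epsilon\ln2}{1200\,p^3}+4^{p+1}\exp\Big(\frac{5a}4-\frac{ap}{1200\,\epsilon}\Big).
\end{equation*}
As $\epsilon\to0$, the ratio of the last term to the middle term tends to zero uniformly in $p\ge2$. This determines $\epsilon_0$.
\end{IEEEproof}

\subsection{The Exact Order of the Gain}

We now show that the converse is attained up to a constant factor.

\begin{thm}\label{main}
Fix $P_F\in(0,1)$. There are positive constants $c_1,c_2,m_0$, depending only on $P_F$, with the following property. If $n=m\ge m_0$, $m\le p\le m^4$, $\tau\ge0$ and $b=(\tau+\ln m)/p\le1/2$, then
\begin{equation*}
c_1\,Q\big(Q^{-1}(b)-\sqrt{\ln m}\big)\le\cG_\tau\le c_2\,Q\big(Q^{-1}(b)-\sqrt{\ln m}\big).
\end{equation*}
The lower bound is achieved at the SNR $\gamma=2m$.
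\end{thm}

\begin{IEEEproof}
Since $\ln p\le4V$, the argument of $\cB$ in Theorem~\ref{conv} is at most a constant times $b$. Also $b\ge m^{-4}$. The upper bound follows from the concavity of $\cB$ and Lemma~\ref{tail}.

For the lower bound, take $\gamma=2m$ and a constant $\epsilon\le\epsilon_0$, to be chosen below. Let $B=\epsilon V/(600p)$ if $\tau\le V$, and let $B=\epsilon\tau/p$ if $\tau>V$. In both cases $\epsilon b/1200\le B\le\epsilon/2$, and $B\ge m^{-4.1}$ for large $m$. The weights $\pi_\gamma$ have mean $2M$ and variance $p\gamma(1+\gamma)\le6M^2/p$. For $p\ge12$, they therefore give mass at least $1/2$ to $M\le k\le3M$. On this range $r_0^{M+k}\ge e^{-4a}$. By Lemma~\ref{tail},
\begin{equation*}
T:=\sum_k\pi_\gamma(k)\,r_0^{M+k}\,\nu_k(\xi>w_B)\ge2c_0\,\cR(B),
\end{equation*}
where $c_0>0$ depends on $P_F$ but not on $\epsilon$.

If $\tau\le V$, we use $\psi^\star$, which belongs to $\mathcal C_0\subseteq\mathcal C_\tau$. By (\ref{gain}), its gain is at least $(T-B)/2$.

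If $\tau>V$, put $a_2=a+\ln(1-B)$ and $r_2=e^{-a_2/M}$. Then $a_2\ge a-2B\ge a(1-\tau/(3p))>0$. We use the detector $\psi$ that decides $\mathcal H_0$ when $r\le r_2$ and $\xi\le w_B$. It satisfies $\E_0\psi=r_2^M(1-B)=1-P_F$. At any SNR $\gamma'$, Theorem~\ref{rep} bounds its miss probability by $(1-B)F_{\gamma'}(r_2)$. Hence
\begin{equation*}
\frac{\E_{\gamma'}\psi}{F_{\gamma'}(r_0)}\le\Big(\frac{1+\gamma'(1-r_0)}{1+\gamma'(1-r_2)}\Big)^p\le\Big(\frac{1-r_0}{1-r_2}\Big)^p\le\Big(\frac a{a_2}\Big)^p\le e^\tau,
\end{equation*}
so $\psi\in\mathcal C_\tau$. At $\gamma=2m$, the ratio (\ref{lrr}) is at most $3$. The gain of $\psi$ is therefore at least
\begin{equation*}
T-\{F_\gamma(r_2)-F_\gamma(r_0)\}\ge T-3(r_2^M-r_0^M)\ge T-3B .
\end{equation*}

In both cases, $\cG_\tau\ge c_0\cR(B)-3B$. Choose $\epsilon=\min(\epsilon_0,c_0/12)$. For large $m$ we have $\cR(\epsilon)\ge1/2$, and then concavity gives $\cR(B)\ge B/(2\epsilon)$. Thus $3B\le c_0\cR(B)/2$, and $\cG_\tau\ge c_0\cR(B)/2\ge c_0\epsilon\,\cR(b)/2400$.
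\end{IEEEproof}

The case $\tau=0$ answers the question posed in the introduction.

\begin{cor}
Fix $P_F\in(0,1)$, and let $n=m\to\infty$ with $m/p\in(0,1]$ fixed. Then
\begin{equation*}
\cG_0\asymp m^{\sqrt2-3/2}\,(\ln m)^{1-3\sqrt2/4}.
\end{equation*}
If instead $p=\lfloor m^\kappa\rfloor$ with $\kappa\in[1,4]$ fixed, then $\cG_0=m^{-(\sqrt\kappa-1/\sqrt2)^2+o(1)}$.
\end{cor}

\begin{IEEEproof}
Let $b=V/p$ and $z=Q^{-1}(b)$. Then $z^2=2\ln(1/b)-\ln\ln(1/b)+O(1)$. In both regimes $z-\sqrt V\asymp z$, so $\cR(b)\asymp b\exp(z\sqrt V-V/2)$. In the first regime $z^2=2V-3\ln V+O(1)$, whence $z\sqrt V=\sqrt2\,V-(3\sqrt2/4)\ln V+O(1)$. In the second, $z\sqrt V=(\sqrt{2\kappa}+o(1))V$. Substitution in Theorem~\ref{main} gives both claims.
\end{IEEEproof}

The other end of the trade-off gives the cost of a gain that does not vanish.

\begin{cor}\label{price}
Fix $P_F\in(0,1)$ and $g>0$, and let $n=m\to\infty$ with $m\le p\le m^4$. Suppose that an eigenvalue based detector $\psi$ has false alarm probability at most $P_F$, and that its detection probability exceeds that of Roy's test by at least $g$ at some SNR. Then
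\begin{equation*}
\lim_{\gamma\to\infty}\frac{\E_\gamma\psi}{F_\gamma(r_0)}\ge\exp\big(p\,m^{-1/2-o(1)}\big).
\end{equation*}
The exponent $1/2$ is sharp for small $g$: if $\tau=p\,m^{-1/2}$, then $\cG_\tau\ge c_1/2$ for large $m$.
\end{cor}

\begin{IEEEproof}
Let $e^\tau$ be the larger of $1$ and the limit, and put $b=(\tau+V)/p$. The claim is immediate if $b>1/2$. Otherwise, Theorem~\ref{conv} gives $g\le c_2\cR(b)$, as in the proof of Theorem~\ref{main}. Hence $Q^{-1}(b)\le\sqrt V+O(1)$ and $b\ge m^{-1/2-o(1)}$. As $p\ge m$, it follows that $\tau\ge p\,m^{-1/2-o(1)}$. Conversely, $\tau=p\,m^{-1/2}$ gives $b\ge m^{-1/2}\ge Q(\sqrt V)$, so that $\cR(b)\ge1/2$.
\end{IEEEproof}

\begin{rk}
At high SNR the miss probability of Roy's test is proportional to $\gamma^{-p}$. A factor $e^\tau$ in this probability corresponds to a factor $e^{\tau/p}$ in SNR. So the cost in Corollary~\ref{price} is large as a ratio of probabilities, but amounts to only $m^{-1/2+o(1)}$ dB. The constants in our proofs have not been optimized, and the results give orders of magnitude rather than numerical gains for a particular array.
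\end{rk}

\section{Conclusion}

For complex Gaussian data with a rank-one signal and $p\ge m=n\ge2$, Roy's test can be strictly improved at every positive SNR without changing its false alarm probability. For $m\le p\le m^4$ and large $m$, we have found the order of the largest such improvement among eigenvalue based detectors, together with its dependence on a permitted loss. Two statistics, the largest root and $\prod_{j<m}(1-x_j/x_m)$, suffice to attain this order. The proofs rely on the independence of the largest root and the normalized eigenvalues under $\mathcal H_0$, which is special to $n=m$. They do not cover $n>m$, or detectors that use more of the data than the generalized eigenvalues.

\end{document}
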